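# Tuning the Average Top-k Loss: Arbitrary Error Curves and Worst-Case Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

The average top-$k$ (AT$_k$) loss of Fan, Lyu, Ying and Hu can outperform the average and maximum losses, provided that a good $k$ is found. We study how far the search for $k$ can be shortened in the worst case, for regularized linear classifiers. On separable data, with $C\max_i\|x_i\|^2\le1$, the only constraint on the training-error curve of AT$_k$-SVM is that it makes fewer than $k$ mistakes at each $k$. We then show that a training set can be programmed so that the learned classifier runs a prescribed computation on $k$. Under the strong exponential time hypothesis, and for the hinge, logistic and square losses, tuning $k$ on $n$ sparse examples therefore takes $n^{2-o(1)}$ time. Under the same hypothesis, if repeated examples are listed with multiplicities, trying every $k$ is essentially optimal for AT$_k$-SVM. Finally, tuning $(k,C)$ in AT$_k$-SVM is NP-hard, and so is tuning $C$ alone in the ordinary linear SVM. Without an intercept, these bounds hold even if some parameter achieves error 1% and any error below 99% is accepted.

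## 1 Introduction

In binary classification we are given examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,n$. A linear classifier $v$ sees an example only through its margin $\langle v,z_i\rangle$, where $z_i=y_ix_i$. We therefore call $z_i$ itself an example, and we count a mistake when $\langle v,z_i\rangle\le0$.

Given an individual loss $\ell$, let $\ell_{[i]}(v)$ be the $i$-th largest of the numbers $\ell(\langle v,z_j\rangle)$. Fan, Lyu, Ying and Hu [1] proposed the classifier

$$
v_{k,C}=\arg\min_v\ \frac1n\sum_{i=1}^k\ell_{[i]}(v)+\frac1{2C}\|v\|^2. \tag{1}
$$

It minimizes the maximum loss when $k=1$ and the average loss when $k=n$. With the hinge loss it is called AT$_k$-SVM, and its case $k=n$ is the C-SVM.

Any advantage over the two extreme cases has to come from the choice of $k$. In [1], $k$ and $C$ are selected from logarithmic grids. The authors report that a simple grid is usually adequate, and their plots of error against $k$ show a whole range of good values. It is natural to look for a guarantee behind this observation: a shape constraint on the curve, or a search that provably beats trying every value.

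A toy example with four distinct points in the plane already has a single good $k$, which can be placed wherever a grid has a gap (Appendix B). In that example, bisection still finds the good value. Our main results apply to every algorithm, including those that inspect the whole training set.

Our contributions are the following.

- We determine exactly which training-error curves AT$_k$-SVM can have on separable data in the unit ball with $C\le1$ (Theorem 1).
- We compile piecewise linear networks into training sets, so that one prediction of $v_{k,C}$ reports whether the network accepts an input determined by $k$ (Theorem 2).
- Under the strong exponential time hypothesis (SETH), we prove a quadratic lower bound for tuning $k$. For data listed with multiplicities, we prove a bound that exhaustive search matches for the hinge loss. We also prove that tuning $C$, with or without $k$, is NP-hard for the hinge loss (Theorem 3).
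- We extend the quadratic bound and the NP-hardness to the test error of classifiers trained on i.i.d. samples, using randomized reductions.

These are worst-case results, and they do not contradict the experiments in [1].

## 2 Formulation and Interpretation

Call a convex loss $\ell$ *regular* if there are $c_1,c_2>0$ with

$$
0\le \ell(s)-\ell(0)+c_1s\le c_2s^2\qquad\text{for all }s\in\mathbb R .
$$

The hinge, logistic and square losses are regular.

For a training set $Z=(z_1,\dots,z_n)$ and a real number $\kappa\in[0,n]$, define

$$
K_\kappa(Z)=\Big\{\sum_i\alpha_iz_i:\ \alpha\in[0,1]^n,\ \sum_i\alpha_i=\kappa\Big\}.
$$

Let $w_\kappa=w_\kappa(Z)$ be the point of least norm in this convex set, and let $R=\max_i\|z_i\|$. Parts (a) and (b) of the next lemma are the familiar geometry of the $\nu$-SVM [2, 3, 4].

**Lemma 1.**

(a) *Feasible weights $\alpha$ give $w=\sum_i\alpha_iz_i=w_\kappa$ if and only if there is a threshold $\rho$ such that $\alpha_i=1$ whenever $\langle w,z_i\rangle<\rho$ and $\alpha_i=0$ whenever $\langle w,z_i\rangle>\rho$. In that case $\|w\|^2\le\kappa\rho$.*

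(b) *For the hinge loss, $v_{k,C}=(C/n)w_\kappa$ for some $\kappa\in[0,k]$, and $\kappa=k$ if $CR^2\le1$. Conversely, if $w_\kappa\ne0$ has threshold $\rho$, then $v_{n,\,n/\rho}=w_\kappa/\rho$.*

(c) *For a regular loss, $\big\|\frac{n}{c_1C}v_{k,C}-w_k\big\|\le R\sqrt{2c_2C}\,\|w_k\|$.*

Thus all regular losses follow nearly the same path when the features are small. The next lemma says that very short examples essentially only shift this path.

**Lemma 2.** *Let $Z'$ consist of $Z$ and $G$ further examples whose norms sum to $\eta$. For $0<\kappa\le|Z|$,*

$$
\|w_{\kappa+G}(Z')-w_\kappa(Z)\|^2\le\eta\,\big(2\|w_\kappa(Z)\|+\eta\big).
$$

All proofs are in Appendix A.

**Examples as gates.** By Lemma 1(a), an example of weight less than one acts as a hard constraint $\langle w,z\rangle\ge\rho$. Such constraints can push one coordinate of $w$ above several linear functions of other coordinates, while the regularizer pulls it toward zero. The coordinate then computes a maximum. If the feature scales of successive layers are well separated, these operations can be composed.

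**Networks.** A *network* has one real input $r$ and a sequence of gates. Each gate outputs $\max\{0,\varphi_1,\dots,\varphi_l\}$ with $l\ge1$, where the *forms* $\varphi_j$ are affine functions of $r$ and earlier gates, with integer coefficients. The last gate gives the output $f(r)$. The *size* is the total number of forms, and the *depth* is the length of the longest chain of gates. Networks can take absolute values, and also capped minima, since

$$
\min\{1,\varphi_1,\dots,\varphi_l\}=1-\max\{0,1-\varphi_1,\dots,1-\varphi_l\}.
$$

A network *recognizes* a set $S\subseteq\{2,\dots,T\}$ if

$$
f(t)=0\ \ (t\in S),\qquad f(r)\ge\min\{1,\operatorname{dist}(r,S)\}\ \ (r\in\mathbb R),
$$

where $\operatorname{dist}(r,\emptyset)=\infty$.

## 3 Analysis of Tuning

### 3.1 Error Curves of AT$_k$-SVM

A nonzero $w_k$ makes fewer than $k$ training mistakes. This is a form of the $\nu$-property [2]. Our first theorem shows that nothing else restricts the curve.

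**Theorem 1.** *Choose arbitrary sets $E_k\subseteq\{1,\dots,k-1\}$ for $k=1,\dots,n$. There are linearly independent $z_1,\dots,z_n$ in the unit ball of $\mathbb R^n$ such that, for every $k$ and every $C\le1$, AT$_k$-SVM misclassifies exactly the examples indexed by $E_k$.*

*Consequently, for $C\le 1$, integers $m_1,\dots,m_n$ are the numbers of training mistakes on some linearly separable set of $n$ examples in a unit ball if and only if $0\le m_k<k$ for all $k$.*

### 3.2 Programming the AT$_k$ Path

To obtain computational lower bounds, we need training sets whose good parameters are unknown even to the person who builds them.

**Theorem 2.** *Fix a regular loss and $\bar C>0$. Suppose we are given a network of size $s$ and depth $D$, with coefficients bounded by $M\ge1$, that recognizes $S\subseteq\{2,\dots,T\}$. Let $n\ge s+8$ and $\lambda\ge1$ be integers. Then one can construct $s+8$ examples in a unit ball, namely a unit, a counter, a probe, an outlier and $s+4$ gate examples, with the following properties.*

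*Consider any training set of size $n$ made of copies of these examples. Let $A$ be the number of units, $B$ the number of counters, and $G$ the total number of probes and outliers. Call the set admissible if every example occurs and $\lambda^2B\ge A(T+1)$. For every admissible set:*

(i) *If $\lambda=1$ and $C\le\bar C$, then $v_{k,C}$ classifies the probe correctly if and only if $k=G+A(1+t)$ for some $t\in S$.*

(ii) *Let the loss be the hinge loss and let $\lambda$ be arbitrary. If $S=\emptyset$, then no $k$ and no $C>0$ classify the probe correctly. If $S\ne\emptyset$, then $v_{n,C}$ does so for some $C>0$.*

*The coordinates are rationals of $O(D^2\log(nMT\lambda))$ bits. The construction time is linear in the length of the network's description, up to a factor polynomial in this bit length. If every form has $O(1)$ terms, every example has $O(1)$ nonzero coordinates.*

Fix a rational $\varepsilon\in(0,1/2)$. Call a parameter *good* if its classifier has error at most $\varepsilon$, and *bad* if the error is at least $1-\varepsilon$. Error means training error unless stated otherwise. When probes make up at least a $1-\varepsilon$ fraction of the data, every parameter is good or bad, according to the prediction on the probe.

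**Corollary 1.** *Fix a regular loss and $\bar C$. For each $T$ there are $n=O(T/\varepsilon)$ and $k_0$ with the following property. For every $S\subseteq\{2,\dots,T\}$, there is a training set of size $n$, with $O(\log n)$-bit coordinates, on which for all $C\le\bar C$ the values $k\in k_0+S$ are good and all other values are bad.*

Take $S$ to be a random singleton. An evaluation of the error that is accurate to within $\varepsilon$ may answer 1 at every bad $k$. A search guided only by $j$ such evaluations then finds the good value with probability at most $(j+1)/(T-1)$. So it needs $\Omega(\varepsilon n)$ trials, however adaptively it chooses them.

### 3.3 Lower Bounds for All Tuning Algorithms

A *tuner* is an algorithm that reads the training set and, whenever a good parameter exists, returns a parameter that is not bad.

SETH asserts that for every $\theta>0$ there is a clause width for which satisfiability on $m$ variables cannot be decided in time $O(2^{(1-\theta)m})$. We use the version that includes randomized algorithms.

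**Theorem 3.** *In (i) and (ii), fix a regular loss and a rational $C>0$, let the parameter be $k$, and assume SETH. Let $\theta>0$ be arbitrary.*

(i) *No tuner runs in time $O(n^{2-\theta})$, even if each example has $O(1)$ nonzero coordinates of $O(\log n)$ bits.*

(ii) *Suppose that the input lists the distinct examples, with multiplicities written in binary, and has length $L$. No tuner runs in time $n^{1-\theta}\operatorname{poly}(L)$. For the hinge loss, trying every $k$ takes time $n\operatorname{poly}(L)$.*

(iii) *For the hinge loss, with all $n$ examples listed explicitly, there is no polynomial-time tuner for $(k,C)\in\{1,\dots,n\}\times(0,\infty)$ unless $\mathrm P=\mathrm{NP}$. The same holds for tuning $C$ with $k=n$.*

*Parts (i) and (iii) also hold when the training set is an i.i.d. sample, error means population error, and the tuner must succeed with probability $2/3$. In this version the tuner may also be given the distribution, and the conclusion in (iii) is $\mathrm{RP}=\mathrm{NP}$.*

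In (i), a pass over the data takes nearly linear time, so tuning costs as much as $n^{1-o(1)}$ passes. In (ii), exhaustive search has the optimal exponent of $n$. In the i.i.d. version, a tuner that knows the distribution can draw its own validation set, so validation offers no way around the bounds.

**Remark 1.** Tuning $C$ remains NP-hard for the C-SVM with an unregularized intercept. The gap is then $\varepsilon$ versus $(1-\varepsilon)/2$, for $\varepsilon<1/3$.

## 4 Related Works

The statistical results of [1] relate $k/n$ to the optimal surrogate risk. Earlier, Steinwart [5] showed that for universal kernels $\nu$ should be a close upper estimate of twice the Bayes risk. Neither work addresses the cost of finding the best parameter for a linear model. He and Zou [6] gave data on which AT$_k$ learning misses the best linear classifier. In our hard instances, the difficulty is to locate an accurate classifier that does lie on the path.

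The closest lower bound that we know for SVMs is due to Gärtner, Jaggi and Maria [7], who constructed regularization paths with exponentially many pieces. Mairal and Yu [8] did the same for the Lasso. These results limit algorithms that trace the path, but they leave open whether a good point on it can be found by other means. Theorem 3(iii) rules this out for the SVM unless $\mathrm P=\mathrm{NP}$. On the positive side, approximate paths and grids with validation guarantees are studied in [9, 10, 11].

Hardness caused by a single parameter is known in mathematical programming. Disser and Skutella [12] embed NP-hard problems in the paths of pivoting and flow algorithms, and Sugishita and Carvalho [13] prove hardness of bilevel linear programs with one upper-level variable. It is also known that piecewise affine maps can be represented by parametric linear programs [14]. Theorem 2 builds on these ideas. Its new requirement is that the objective is fixed to be (1), so that only the data can be designed, and every value of $k$ and $C$ in the tuning range must be controlled.

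We also use bit extraction [15] and Williams's reduction to orthogonal vectors [16]. Backurs, Indyk and Schmidt [17] used SETH to bound the cost of training kernel machines, whereas our bounds concern tuning linear ones. Theorem 1 is in the spirit of the classification of GMRES convergence curves [18].

## 5 Discussion

Convexity makes each AT$_k$ problem tractable, but it gives no worst-case shortcut for choosing among them. Under the stated complexity assumptions, a guarantee for fast tuning needs further conditions on the data.

Our computational instances have growing dimension, very different feature scales, and small margins. They show that tuning is hard, and they make no claim that the data are hard to classify by other methods.

Small margins are essential when $C$ is tuned. Monotonicity of subgradients in (1) gives $\|v_{k,C'}-v_{k,C}\|\le|C'/C-1|\,\|v_{k,C}\|$. Hence rounding $C$ to a geometric grid of ratio $1+\gamma$ preserves every correct prediction with $\langle v,z\rangle>\gamma\|v\|\|z\|$. We do not know whether the resulting dependence on $1/\gamma$ is optimal for all algorithms. We also do not know whether Theorem 3(iii) holds for logistic regression.

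## A Proofs

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (a) A point $w\in K_\kappa$ has least norm if and only if it minimizes $\langle w,\cdot\rangle$ over $K_\kappa$. This means that its weights fill the smallest margins first, which is the threshold condition. Then $\|w\|^2=\sum_i\alpha_i\langle w,z_i\rangle\le\kappa\rho$.

(b) The sum of the $k$ largest hinge losses is the maximum of $\sum_i\alpha_i(1-\langle v,z_i\rangle)$ over $\alpha\in[0,1]^n$ with $\sum_i\alpha_i\le k$. By the minimax theorem, $v_{k,C}=(C/n)\sum_i\alpha_iz_i$, where $\alpha$ maximizes

$$
\sum_i\alpha_i-\frac C{2n}\Big\|\sum_i\alpha_iz_i\Big\|^2
$$

over this set. With $\kappa=\sum_i\alpha_i$, optimality forces $\sum_i\alpha_iz_i=w_\kappa$. If $CR^2\le1$ and $\kappa<k$, every partial derivative is at least $1-\kappa/n>0$, which contradicts optimality.

For the converse, $w_\kappa\neq0$ gives $\rho>0$. The condition in (a) is then exactly the subgradient optimality condition of (1) at $v=w_\kappa/\rho$, with $k=n$ and $C=n/\rho$.

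(c) Put $v=(c_1C/n)w$. Up to an additive constant and a positive factor, the objective of (1) is $F(w)+E(w)$, where

$$
F(w)=\tfrac12\|w\|^2-\min_{w'\in K_k}\langle w,w'\rangle,\qquad 0\le E(w)\le c_2CR^2\|w\|^2 .
$$

Taking $w'=w_k$ shows that $F(w)\ge F(w_k)+\frac12\|w-w_k\|^2$. So the minimizer $w$ of $F+E$ satisfies $\frac12\|w-w_k\|^2\le E(w_k)$. ∎

**Proof of Lemma 2.** First replace the new examples by zero. The set $K_{\kappa+G}(Z')$ becomes the union $K$ of the sets $K_{\kappa'}(Z)$ over $\kappa\le\kappa'\le\min\{\kappa+G,|Z|\}$. Since $(\kappa/\kappa')K_{\kappa'}(Z)\subseteq K_\kappa(Z)$, the least-norm point of the convex set $K$ is $w=w_\kappa(Z)$.

The Hausdorff distance between $K$ and $K_{\kappa+G}(Z')$ is at most $\eta$. Hence $w'=w_{\kappa+G}(Z')$ satisfies $\|w'\|\le\|w\|+\eta$, and the two optimality conditions give

$$
\langle w,w'-w\rangle\ge-\eta\|w\|,\qquad \langle w',w-w'\rangle\ge-\eta\|w'\| .
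$$

Adding these inequalities proves the claim. ∎

### A.2 Proof of Theorem 1

By Lemma 1(b), it suffices to study $w_k$. On separable data $w_k\ne0$, so $\rho>0$ and every misclassified example has weight one. Since $\sum_i\alpha_i\langle w_k,z_i\rangle>0$, some correctly classified example has positive weight. Thus there are fewer than $k$ mistakes.

For the construction, we use induction on $n$. We also require that all margins are nonzero and that $w_1,\dots,w_n$ form a basis. For $n=1$, take $z_1=1$.

For the inductive step, take $z_2,\dots,z_n\in\mathbb R^{n-1}$ such that $w'_k:=w_{k-1}(z_2,\dots,z_n)$ misclassifies exactly $E_k\setminus\{1\}$, for $k=2,\dots,n$. The $w'_k$ form a basis. So there is $a\in\mathbb R^{n-1}$ with $\langle a,w'_k\rangle=-1$ if $1\in E_k$, and $\langle a,w'_k\rangle=1$ otherwise. Append a zero coordinate to the old examples and put $z_1=\tau(a,1)$.

By Lemma 2, $w_k\to(w'_k,0)$ as $\tau\downarrow0$, for each $k\ge2$. For small $\tau$, these classifiers therefore have the required strict signs. The examples are linearly independent and hence separable, so $w_1$ makes no mistakes.

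It remains to check the basis property. Write $w_1=\sum_i\alpha_iz_i$ with feasible weights. Since $\|w_1\|\le\|z_1\|$, and $w'_2$ has least norm in the convex hull of the old examples,

$$
(1-\alpha_1)\|w'_2\|\le\Big\|\sum_{i\ge2}\alpha_iz_i\Big\|\le2\|z_1\| .
$$

So $w_1/\tau$ is bounded, and its last coordinate $\alpha_1$ tends to 1. It follows that $|\det(w_1/\tau,w_2,\dots,w_n)|\to|\det(w'_2,\dots,w'_n)|\ne0$. ∎

### A.3 Proof of Theorem 2

**Making the network homogeneous.** In every form, replace $r$ by a variable $\rho$ and multiply the constant term by a variable $u$. The resulting output $\tilde f(u,\rho)$ equals $uf(\rho/u)$ when $u>0$. Add a new output gate

$$
N(u,\rho)=\max\{0,\ 2T\tilde f(u,\rho),\ 2(\rho-Tu)\}.
$$

Then $N(1,t)=0$ for $t\in S$. Moreover, for all $\rho>0$ and $u\in\mathbb R$,

$$
N(u,\rho)\ge\min\Big\{\rho,\ \min_{t\in S}|\rho-tu|\Big\}. \tag{2}
$$

Indeed, if $\rho\ge2Tu$, the last form is at least $\rho$. Otherwise $u>\rho/(2T)$, and (2) follows because $f$ recognizes $S$.

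**A normal form.** Add a first layer with the two gates

$$
h_1=\max\{0,\rho+nu\},\qquad h_2=\max\{0,\rho+(n+1)u\}.
$$

In the region $\rho>0$, $u\ge-\rho/(n+1)$, we have $u=h_2-h_1$ and $\rho=(n+1)h_1-nh_2$. Substitute these expressions into all other forms, and then add $\rho+nu-h_1$ to each of them. This changes no gate value in that region. There are now $s+4$ forms, each of the shape

$$
\varphi=\rho+n_\varphi u+\Lambda_\varphi(h),\qquad n_\varphi\in\{n,n+1\},
$$

where $\Lambda_\varphi$ is linear in the gates of lower layers.

Let $H\le D+2$ be the new depth and $j(g)\in\{1,\dots,H\}$ the layer of gate $g$. Let $h^*_g(u,\rho)$ be the value of $g$. Let $W$ be the maximum of $16$, $2n$, $T$, $\lambda^2$ and the sums of absolute coefficients of the forms. Then $\log W=O(\log(nMT\lambda))$, and there are at most $W$ gates. Each $h_g^*$ is positively homogeneous and $W^{j(g)}$-Lipschitz in the maximum norm. Put

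$$
\omega=W^{-3},\qquad \delta=W^{-H-7},\qquad \sigma=W^{-2H-8},\qquad \|h\|_\sigma^2=\sum_g\sigma^{2j(g)}h_g^2 .
$$

Since $\delta=\sigma W^{H+1}$, we have

$$
\|h^*(u,\rho)\|_\sigma\le\delta\max\{|u|,|\rho|\}. \tag{3}
$$

**Lemma 3.** *Let $\rho>0$ and $|u|\le\rho$. Suppose that $h$ minimizes $\|h\|_\sigma$ subject to $h_g\ge\varphi(u,\rho,h)$ for every gate $g$ and every form $\varphi$ of $g$. Then $\|h\|_\sigma\le\delta\rho$, and $|h_g-h^*_g(u,\rho)|\le W^{-7}\rho$ for all $g$.*

*Proof.* The first claim follows from (3), because $h^*$ is feasible. For the second, assume $\rho=1$ by homogeneity. We show by induction that the error in layer $j$ is at most $\delta(1+W+\dots+W^{j-1})$, which is at most $W^{-7}$.

For $g$ in layer $j$, let $m_g$ be the output of $g$ when it is applied to the lower layers of $h$. Either $h_g\ge m_g\ge0$ or $m_g=0$. In both cases $h_g^2-m_g^2\ge(h_g-m_g)^2$.

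Replace layer $j$ by the values $m_g$, and recompute all higher layers exactly. The result is feasible. By induction, the lower layers are bounded by $2W^{j-1}$, so the recomputed values are bounded by $2W^H$. Optimality of $h$ therefore gives, for each $g$ in layer $j$,

$$
\sigma^{2j}(h_g-m_g)^2\le\sigma^{2j+2}\cdot W\cdot4W^{2H}.
$$

Hence $|h_g-m_g|\le\delta$. Finally, $|m_g-h_g^*|$ is at most $W$ times the largest error in the lower layers. This completes the induction. ∎

**The examples.** Write a vector $w$ in coordinates as

$$
w=\big(u,\ c,\ (\sigma^{j(g)}h_g)_g\big),\qquad\text{so that}\qquad \|w\|^2=u^2+c^2+\|h\|_\sigma^2 .
$$

We specify each vector by its inner product with $w$.

| Vector | Inner product with $w$ |
|---|---|
| unit | $u$ |
| counter | $\lambda c$ |
| gate example for the form $\varphi$ of gate $g$ | $h_g-\Lambda_\varphi(h)-n_\varphi u$ |
| $p$ | $\omega u-h_{\rm out}$ |

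The probe is $\zeta p$ and the outlier is $-n\zeta p$, for a small $\zeta>0$ chosen below. At the end, all examples will be multiplied by a common factor.

Fix an admissible training set $Z$. Let $Z_0$ be obtained from it by deleting the probes and outliers, and put $\kappa_t=A(1+t/\lambda^2)$.

**Lemma 4.** *Let $0\le\kappa\le|Z_0|$ and $w=w_\kappa(Z_0)$.*

(a) *If $\kappa=\kappa_t$ with $t\in S$, then $\langle w,p\rangle\ge\omega/2$.*

(b) *If $|\kappa-\kappa_t|\ge1/2$ for all $t\in S$, then $\langle w,p\rangle\le-\omega\kappa/(4W)$.*

*Proof.* The case $\kappa=0$ is trivial, so assume $\kappa>0$. Take weights and a threshold $\rho$ from Lemma 1(a). Let $\alpha_A$, $\alpha_B$ and $\beta$ be the total weights of the units, the counters and the gate examples. Reading off the coordinates of $w=\sum_i\alpha_iz_i$ gives

$$
\alpha_A-W\beta\le u\le\alpha_A-n\beta,\qquad c=\lambda\alpha_B,\qquad h_{\rm out}\ge0. \tag{4}
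$$

The last inequality holds because the output gate occurs in no form.

The vector with $u=c=0$ and $h=h^*(0,1)$ has margin at least 1 on every gate example, and margin 0 on the units and counters. The vector with $u=c=1$ and $h=h^*(1,1)$ has margin at least 1 on all of $Z_0$, and norm at most 2. Take their inner products with $w$, and use (3) and Lemma 1(a). This gives

$$
\beta\le\delta\|h\|_\sigma,\qquad \|w\|\ge\kappa/2,\qquad\rho\ge\kappa/4>0. \tag{5}
$$

The margin of a counter is $\lambda^2\alpha_B$. It cannot exceed $\rho$, since then $\alpha_B=0$ and the margin would be zero. If it is below $\rho$, then $\alpha_B=B$. Similarly, $u>\rho$ would imply $\alpha_A=0$ and hence $u\le0$. Therefore

$$
\lambda^2\alpha_B=\min\{\rho,\lambda^2B\},\qquad u\le\rho. \tag{6}
$$

Put $\mu=\min\{1,\rho/W\}$, and suppose for the moment that $u>-\mu$. Then (4) gives $n\beta<A+1\le n$, so every gate example has weight less than one. All gate examples thus have margin at least $\rho$, with equality if their weight is positive. Together with $w=\sum_i\alpha_iz_i$, these are the KKT conditions for the problem in Lemma 3, with objective $\frac12\|h\|^2_\sigma$. Also $|u|\le\rho$ and $u\ge-\rho/(n+1)$. We conclude that

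$$
u>-\mu\quad\Longrightarrow\quad |h_{\rm out}-N(u,\rho)|\le W^{-7}\rho\ \ \text{ and }\ \ \beta\le\delta\rho. \tag{7}
$$

*Part (a).* Since $\kappa_t\le A+B$, all the weight could be placed on units and counters. So $\|w\|\le\lambda n\le W^2$, and $\beta\le\delta W^2$ by (5). Since $\alpha_A\le A$ and $t\ge2$,

$$
\rho\ge\lambda^2\alpha_B\ge At-\lambda^2\beta\ge At-\delta W^3>A\ge u .
$$

Hence $\alpha_A=A$, and so $\lambda^2\alpha_B=At-\lambda^2\beta<\lambda^2B$. By (6), $\rho=At-\lambda^2\beta$.

Thus $(u,\rho)$ is within $\delta W^3$ of $(A,At)$ in the maximum norm, and $N$ vanishes at $(A,At)$. In particular $u\ge3/4$ and $\rho\le W^2$. Now (7) gives

$$
h_{\rm out}\le\delta W^{H+3}+W^{-5}\le\omega/4 .
$$

It follows that $\langle w,p\rangle\ge\omega/2$.

*Part (b).* By (5), $\mu\ge\kappa/(4W)$. So if the conclusion fails, then $\omega u-h_{\rm out}>-\omega\mu$. Since $h_{\rm out}\ge0$, this implies $u>-\mu$. Then (6) and (7) give

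$$
N(u,\rho)\le\omega u+\omega\mu+W^{-7}\rho\le3\omega\rho .
$$

By (2), there is $t\in S$ with $|\rho-tu|\le3\omega\rho$. Since $t\ge2$, we get $u<\rho$, so $\alpha_A=A$ and $A-W\beta\le u\le A$. Consequently $\rho\le2TA\le W^2$, and $\beta\le\delta W^2$ by (7). Therefore

$$
|\rho-At|\le3\omega W^2+\delta W^4\le1/4 .
$$

In particular $\rho<\lambda^2B$, so $\alpha_B=\rho/\lambda^2$. Then $\kappa=A+\rho/\lambda^2+\beta$ satisfies $|\kappa-\kappa_t|<1/2$, contrary to the assumption. ∎

**Choice of scales.** Choose $U=W^{O(H^2)}$, $U\geq1$, that bounds both $\|p\|$ and $n$ times the largest norm in $Z_0$. Then $\|w_\kappa(Z_0)\|\le U$. Put $\tau=\omega/(12WU)$.

The norms of the probes and outliers sum to at most $n^2\zeta U$. By Lemma 2, we can choose $\zeta=W^{-O(H^2)}$, independently of the multiplicities, so that

$$
\|w_{G+\kappa}(Z)-w_\kappa(Z_0)\|\le\tau\qquad(0<\kappa\le|Z_0|). \tag{8}
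$$

Finally, multiply all examples by a factor $W^{-O(H^2)}$ so that their largest norm $R$ satisfies $R\le1$ and $2UR\sqrt{2c_2\bar C}\le\tau$. This multiplies every $w_\kappa$ by the same factor, so we continue to write these vectors in the original scale. By Lemma 1(c), for $C\le\bar C$ some positive multiple of $v_{k,C}$ is within $\tau$ of $w_k(Z)$, for each $k>G$.

The claims about bit length, sparsity and construction time follow from the explicit formulas.

**Proof of (i).** Let $k>G$ and $\kappa=k-G\ge1$. Both $\kappa$ and the $\kappa_t$ are integers. By Lemma 4, $|\langle w_\kappa(Z_0),p\rangle|\ge\omega/(4W)$, and the sign is positive exactly when $\kappa=\kappa_t$ for some $t\in S$. A positive multiple of $v_{k,C}$ is within $2\tau$ of $w_\kappa(Z_0)$, and $2\tau\|p\|<\omega/(4W)$. So $\langle v_{k,C},p\rangle$ has the same sign.

Now let $k\le G$, and consider any $v$ with $\langle v,p\rangle>0$. The probes and outliers sum to a nonpositive multiple of $p$, so their average margin is nonpositive. Since $\ell(s)\ge\ell(0)-c_1s$, their average loss is at least $\ell(0)$. As $k\le G$, the average of the $k$ largest losses is then also at least $\ell(0)$. The regularizer makes $v$ strictly worse than $0$ in (1). Hence $\langle v_{k,C},p\rangle\le0$.

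**Proof of (ii).** If $t\in S$, then Lemma 4(a) and (8) give $\langle w_{G+\kappa_t}(Z),p\rangle>0$. By Lemma 1(b), a positive multiple of this vector equals $v_{n,C}$ for some $C$.

Conversely, suppose that some $v_{k,C}$ classifies the probe correctly. By Lemma 1(b), some $w=w_\kappa(Z)$ has $\langle w,p\rangle>0$. Its threshold is positive, so the outliers have weight one. Thus

$$
w=\bar w-\nu p,\qquad\nu\ge0,\qquad \bar w\in K_{\kappa'}(Z_0),
$$

where $\kappa'$ is the total weight on $Z_0$.

Let $w'=w_{\kappa'}(Z_0)$. The threshold condition, restricted to $Z_0$, gives $\langle w,w'-\bar w\rangle\ge0$. Optimality of $w'$ gives $\langle w',\bar w-w'\rangle\ge0$. Adding the two inequalities yields

$$
\nu\langle w'-w,p\rangle\ge\|w'-w\|^2 .
$$

If $\nu=0$, then $w'=w$. In either case $\langle w',p\rangle\ge\langle w,p\rangle>0$. By Lemma 4(b), $S\neq\emptyset$. ∎

### A.4 Proofs of Corollary 1, Theorem 3 and Remark 1

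For training error, we use $P=\lceil(1-\varepsilon)n\rceil$ probes, one unit, one outlier, and one copy of each gate example. The remaining examples are counters. This set is admissible in each of the following cases:

- $\lambda=1$ and $n\ge(s+T+8)/\varepsilon$;
- $\lambda=nT$ and $n\ge(s+8)/\varepsilon$.

A parameter is good if it classifies the probe correctly, and bad otherwise.

**Proof of Corollary 1.** The function $f(r)=\min\{1,\min_{t\in S}|r-t|\}$ recognizes $S$. It has a network of constant depth, with size and coefficients $O(T)$. Choose one $n=O(T/\varepsilon)$ that is large enough for all $S$. Theorem 2(i) gives the claim with $k_0=P+2$. ∎

**Proof of Theorem 3(i).** In the orthogonal vectors problem, we are given two lists of $m$ vectors in $\{0,1\}^{\lceil\log^2m\rceil}$. We must decide whether some vector of the first list is orthogonal to some vector of the second. Under SETH, this problem has no $O(m^{2-\theta})$ algorithm for any $\theta>0$ [16, 19].

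Index the first list as $a_2,\dots,a_T$, with $T=m+1$, and the second as $b_1,\dots,b_m$. Let $S$ be the set of $t$ such that $a_t$ is orthogonal to some $b_j$. Define

$$
\begin{aligned}
\Delta&=\min\{1,\min_t|r-t|\}, &
I_i&=\max\big(\{0\}\cup\{1-|r-t|:a_{t,i}=1\}\big),\\
J_j&=\max\big(\{0\}\cup\{I_i:b_{j,i}=1\}\big), &
f(r)&=2\Delta+\min\{1,\min_jJ_j\}.
\end{aligned}
$$

At $r=t$ we have $\Delta=0$ and $I_i=a_{t,i}$, so $f$ vanishes on $S$. For general $r$, let $t$ be a nearest index. If $t\in S$, then $f\ge\Delta=\min\{1,\operatorname{dist}(r,S)\}$. Otherwise every $J_j$ is at least $1-\Delta$, so $f\ge1$. Thus $f$ recognizes $S$.

The network has size $O(m\log^2m)$, constant depth, coefficients $O(m)$, and $O(1)$ terms per form. With $\lambda=1$, Theorem 2 builds a training set of the required kind in time $m^{1+o(1)}$, with $n=m^{1+o(1)}$.

Run the tuner and compute $t=(k-G)/A-1$ from its answer. If $t$ is a valid index, compare $a_t$ with every $b_j$. This finds an orthogonal pair whenever one exists. A tuner with running time $O(n^{2-\theta})$ would therefore contradict SETH.

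**Proof of (ii) and (iii).** Let $\Phi$ be a CNF formula on $m$ variables, without empty clauses. Put $T=2^m+1$. Let $S$ consist of the numbers $2+\sum_{i<m}2^ia_i$, where $a\in\{0,1\}^m$ satisfies $\Phi$. For $i=m-1,\dots,0$, define

$$
\pi_i=\min\Big\{1,\ \max\Big\{0,\ r-1-2^i-\sum_{j>i}2^j\pi_j\Big\}\Big\}.
$$

For integers $r\in[2,T]$, these are the binary digits of $r-2$. Give the two literals of variable $i$ the values $\pi_i$ and $1-\pi_i$. Put $\Delta=\max_i\min\{\pi_i,1-\pi_i\}$ and

$$
f(r)=\Big|r-2-\sum_i2^i\pi_i\Big|+2^m\Delta+\max_{\text{clauses}}\ \min_{\text{literals of the clause}}(1-\text{value}).
$$

This function vanishes on $S$. For general $r$, round $\pi$ to a nearest $a\in\{0,1\}^m$. If $a$ satisfies $\Phi$, the first two terms sum to at least $\operatorname{dist}(r,S)$. Otherwise the last term is at least $1-\Delta$, so $f\ge1$. Hence $f$ recognizes $S$. Its network has size $O(m+|\Phi|)$, depth $O(m)$ and coefficients $2^{O(m)}$.

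For (ii), take $\lambda=1$ and $n=O(2^m+|\Phi|)$. With multiplicities in binary, the training set has length $L=\operatorname{poly}(m,|\Phi|)$ and can be built in polynomial time. If $\Phi$ is satisfiable, the tuner's answer encodes a satisfying assignment. A running time of $n^{1-\theta}\operatorname{poly}(L)$ would thus contradict SETH.

For the upper bound in (ii), merge the weights of identical examples in the dual problem of Appendix A.1. For each $k$, this gives a convex quadratic program of size $\operatorname{poly}(L)$. Such programs can be solved exactly in polynomial time [20].

For (iii), take $n=O(m+|\Phi|)$ and $\lambda=nT$. The explicit training set then has polynomial length. Run the tuner, train exactly at the returned parameter, and test the probe. By Theorem 2(ii), the probe is classified correctly if and only if $\Phi$ is satisfiable. The argument is the same when $k=n$ is imposed.

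**The i.i.d. version.** Define a distribution with the following masses:

- $5/n$ on the unit;
- $\varepsilon/4$ on the counter, and $\varepsilon/4$ on the outlier;
- $\varepsilon/4$ shared equally by the gate examples;
- the remainder on the probe.

For a sufficiently large absolute constant $c_0$, take $n=\lceil c_0(s\log(s+1)+T)/\varepsilon\rceil$ in (i), and $n=\lceil c_0s\log(s+1)/\varepsilon\rceil$ in (iii). The probe then has mass at least $1-\varepsilon$. We still have $n=m^{1+o(1)}$ in (i), and $n$ is still polynomial in (iii).

We have $\Pr(A=0)\le e^{-5}$, and $\Pr(A>100)\le0.05$ by Markov's inequality. By a union bound and a Chernoff bound, with probability at least $0.99$ all the other examples occur and $B\ge\varepsilon n/8$. So the sample is admissible with probability at least $0.9$.

On a positive instance, each reduction therefore succeeds with probability at least $2/3-0.1>1/2$. If we reject inadmissible samples, neither reduction ever accepts a negative instance. Repetition amplifies the success probability and gives the claims. ∎

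**Proof of Remark 1.** In the training set for (iii), replace each $z$ by the two labeled examples $(z,+1)$ and $(-z,-1)$. Under $(v,b)$, their margins are $\langle v,z\rangle\pm b$. The objective is convex, even in $b$, and has a strictly convex regularizer in $v$. Hence the optimal $v$ is unique and equals the original $v_{n,C}$.

If $S=\emptyset$, then $\langle v,p\rangle\le0$ for every $C$. Whatever the intercept, at least one member of each probe pair is misclassified.

If $t\in S$, take the $C$ that corresponds to $\kappa=G+\kappa_t$. This $\kappa$ is not an integer, since $0<At<\lambda^2$. So some weight is fractional, and the corresponding example has $\langle v,z\rangle=1$. Its pair contributes $|b|$ to the total hinge loss, while every other pair contributes an even convex function of $b$. Thus $b=0$ is the only optimal intercept, and all probes are classified correctly. ∎

## B A Toy Example in the Plane

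Choose integers $P\ge Q\ge1$ with $k^*=P+Q+1\le n$. The training set consists of:

- $P$ copies of $\frac{Q}{5P}(1,-4)$ and $Q$ copies of $-\frac15(1,-4)$;
- one copy of $(1,0)$;
- $n-k^*$ copies of $(2,1)$.

The first $P+Q$ examples sum to zero, so $w_k=0$ for $k<k^*$.

For $k=k^*+t$ with $t\ge0$, give weight one to the first $k$ examples. This produces $w=(1+2t,t)$. The copies of $(2,1)$ have margin $2+5t$. All other examples have norm at most 1, so their margins are at most $\|w\|\le1+3t$. By Lemma 1(a), $w=w_k$.

Now $\langle w_k,(1,-4)\rangle=1-2t$, which is positive only for $t=0$. For $C\le1/5$, AT$_k$-SVM therefore returns the zero classifier when $k<k^*$, makes $Q$ mistakes when $k=k^*$, and makes $P$ mistakes when $k>k^*$.

Suppose that a fixed grid omits even one value $k^*\ge n/2$. Taking $Q=1$ gives a data set on which $k^*$ makes one mistake, while every value in the grid makes at least $n/2-2$.
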